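# Adaptive Sensing Compresses to Its Mutual Information, up to Logarithms, at Constant Cost in Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many measurements an adaptive sensing policy really needs. Consider any policy that makes at most $N$ linear measurements in Gaussian noise, with total power at most $P$, and acquires $I$ nats about a signal drawn from an arbitrary prior. We show that its entire transcript can be reproduced, within total variation $\delta$ for every signal, from $O((1+I)\ln^{15}(N/\delta))$ unrestricted linear measurements of total power $O(P)$. Both costs are in expectation, and the constants are absolute. An inaccurate prior adds a Kullback–Leibler term to $I$ and leaves the power and accuracy guarantees unchanged. For bounded signals, polynomial signal-to-noise ratio and inverse-polynomially small $\delta$, the count is optimal for every policy up to polylogarithmic terms. Some dependence on $N$ is unavoidable: there are one-sparse policies on Gaussian mixtures whose simulation at constant cost in power takes $e^{\Omega(I)}$ measurements.

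## I. Introduction

Sequential compressed sensing consumes two resources, measurements and power. A policy designed to save power tends to take many weak measurements, because it can then redirect its effort after each one. A policy designed to save measurements takes a few strong ones. It is not clear that one policy can be economical in both.

Existing work can be divided into three groups.

1. *Information guided designs* choose measurements by mutual information [1]–[3]. Braun, Pokutta and Xie [2] use information to bound the number of measurements from below. Song, Xie and Pokutta [1] analyze Info-Greedy Sensing for Gaussian and Gaussian mixture model (GMM) signals with inaccurate parameters, and for Gaussian signals with one-sparse measurements.
2. *Designs for particular classes* approach the power limits of adaptive sensing [4] with few measurements. For sparse signals, Malloy and Nowak [6] removed the doubly logarithmic power overhead of compressive binary search [5]. Castro and Tánczos [7] treat several structured classes, first with unlimited measurements and then with few.
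3. *Random designs* recover signals from any prior with a number of measurements governed by covering numbers [8]. They are not compared with the best adaptive policy in power.

In this paper we show that mutual information also bounds the number of measurements from above, for every policy and prior, up to a polylogarithmic factor and at a constant factor in expected power. We construct a simulator that takes few measurements and outputs a transcript with nearly the law of the original one. Any estimator can then be applied unchanged. We establish (1) this compression theorem, including the cost of model mismatch; (2) its consequence for GMM signals with estimated parameters; and (3) two lower bounds.

The count depends on the information that the policy acquires, which can be small even when the signal class has no small cover. The common model of a subspace plus Gaussian noise is such a case. The constant factor in power also matters, because for sparse signals the whole benefit of adaptivity is a logarithmic factor [4], [6].

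The closest earlier idea is the compression of communication protocols to their external information by Barak, Braverman, Chen and Rao [9]. They sample a continuation from an observer's distribution, cut it where divergence has accumulated, and correct it by rejection. Our subroutine Slow follows that plan. In their setting the players know their inputs. Here the likelihood must be measured through noise, and Slow loses a polylogarithmic factor in power. The main work is to remove that loss. We also use the auxiliary sample of the exchange algorithm [12], and deconvolution inside a rejection step, in the spirit of [13]. Our hard instance is modeled on the bursting noise game [10], and its analysis borrows the round-by-round growth argument of [11].

We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and $\|\cdot\|$ for the Euclidean or spectral norm. The symbol $Z$ denotes a standard normal variable, and $G$ a standard normal vector. The letters $C,c$ denote positive absolute constants that may change between occurrences.

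## II. Sensing by simulation

A signal $x\in\mathbb R^n$ is observed through
$$y_k=a_k^\intercal x+w_k,$$
where the $w_k$ are independent $\mathcal N(0,\sigma^2)$ with known $\sigma>0$. The power of a measurement is $\|a_k\|^2$.

A *policy* chooses each $a_k\ne0$, or stops, as a function of earlier outcomes and a random seed. An *$(N,P)$-policy* takes at most $N$ measurements, of total power at most $P$, on every run. Its *transcript* consists of the seed and the outcomes. Let $\mathsf P_x$ be the law of the transcript, and let $\mathsf P_\nu=\int\mathsf P_x\,\nu(dx)$. Under a prior $\rho$, the policy acquires the information
$$I_\rho=\int D(\mathsf P_x\|\mathsf P_\rho)\,\rho(dx).$$

A *simulator with error $\delta$* is another policy that outputs a transcript whose law is within total variation $\delta$ of $\mathsf P_x$ for every $x$. It may use arbitrary measurement vectors.

### A. Drafts and probes

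In the rest of this section we rescale so that $\sigma=P=1$, and we fix the policy's seed. Given an assumed prior $\nu$, let $m_k$ be the median of $y_k$ under $\mathsf P_\nu$, conditioned on the past. Put
$$z_k=y_k-m_k,\qquad h_k=a_k^\intercal x-m_k.$$
Both $a_k$ and $h_k$ are determined before $y_k$, although the simulator does not know $h_k$.

Starting from any history, the *stretch with budget $\ell$* consists of the next steps of the policy. It ends when the policy stops or when one more step would bring the stretch's power above $\ell$. A *path* $\omega$ is a sequence of outcomes along the stretch, and $\mathsf P$ denotes its true law.

A *draft* is a path generated with independent $z_k\sim\mathcal N(0,1)$. It costs no measurements, and $\mathsf Q$ denotes its law. For a path, or a prefix ending at a stopping time,
$$\frac{d\mathsf P}{d\mathsf Q}=\Lambda=e^{g-\mathcal E/2},\qquad g=\langle z,h\rangle,\quad \mathcal E=\|h\|^2. \tag{1}$$
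We call $\mathcal E$ the *misfit* of the path.

Write $Av=\sum_kv_ka_k$. A *probe* measures along $Av$ and subtracts $\sum_kv_km_k$, which gives $\langle v,h\rangle+w$. By rescaling $v$, one measurement gives $\langle v,h\rangle$ with any noise variance $s$, at power $\|Av\|^2/s$.

### B. The simulator

Let $L=\lceil C_0\ln(N/\delta)\rceil$, where $C_0$ is a large absolute constant. Appendix B defines a constant $\kappa>0$, a function $r(\omega)\in[0,1]$, and five subroutines.

| Subroutine | What it does |
|---|---|
| Accept | Tosses a coin with probability almost exactly $\kappa\Lambda(1-r)$ |
| Keep | Tosses a coin with probability $r$ |
| Scan | Cuts a draft before its misfit becomes appreciable |
| Slow | Samples almost exactly from $\mathsf P$, with polylogarithmic overhead in power |
| Alarm | Detects misfit, at constant overhead when the misfit is tiny |

Accepting a draft produces the measure $\kappa(1-r)\mathsf P$. Algorithm 2 supplies the missing part $\kappa r\mathsf P$, and it is expensive only after an alarm. The budgets shrink as alarms accumulate, which keeps the total power bounded.

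**Algorithm 1** (Simulator). Set $K=0$. Until the simulated policy stops:

1. Take the next stretch with budget $\ell=L^{-11}/(1+K)$, called a *block*.
2. Run Alarm on a fresh draft. If it sounds, *mark* the block and increase $K$ by one. The new budget applies from the next block.
3. Repeat the following trial until it outputs a path, and append that path to the transcript. With probability $1/2$, draw a draft and output it if Accept succeeds. Otherwise run Algorithm 2.
4. If the policy has not stopped, perform its next measurement directly.

**Algorithm 2** (Repair).

1. Draw a draft and run Alarm. If it is silent, output nothing.
2. Run Scan. If there is no cut, output nothing. Otherwise let $\gamma$ be the prefix before the cut.
3. Play independent rounds, each with two parts:
   - (a) Complete $\gamma$ as a fresh draft and run Alarm.
   - (b) Complete $\gamma$ to a path $\omega$ using Slow. Call $\omega$ a *candidate* if Accept$(\gamma)$ and Keep$(\omega)$ both succeed.
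4. Stop after the round in which the $6L$-th alarm from part (a) sounds. If this takes more than $L^6$ rounds, abort and output nothing.
5. If there are $H$ candidates, output the first with probability $\min\{1,H/(6L)\}$.

The simulator uses the policy as a black box, and it uses the prior only through the medians $m_k$.

## III. Performance bounds

### A. General signals with model mismatch

**Theorem 1** (Compression to information). *Let $N\ge2$ and $0<\delta\le1/2$. For every $(N,P)$-policy and every assumed prior $\nu$, Algorithm 1 is a simulator with error $\delta$. For every $x\in\mathbb R^n$, its expected power is at most $CP$, and its expected number of measurements is at most*
$$C\,\big[1+D(\mathsf P_x\|\mathsf P_\nu)\big]\ln^{15}(N/\delta). \tag{2}$$

**Remark 1.** If the true prior is $\rho$, the divergence in (2) has mean
$$I_\rho+D(\mathsf P_\rho\|\mathsf P_\nu)\le I_\rho+D(\rho\|\nu).$$
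Inaccurate information therefore affects only the bound on the number of measurements.

**Remark 2.** Suppose some $(N,P)$-policy achieves $\|\hat x-x\|\le\varepsilon$ with probability $p$. Its simulator does so with probability at least $p-\delta$. This applies in particular to policies of nearly minimum power.

### B. Gaussian mixture model (GMM)

Define
$$\mathcal C(\Sigma,P)=\max_{B\succeq0,\ \operatorname{tr}B\le P}\ \tfrac12\ln\det(I_n+\Sigma B/\sigma^2).$$
This is the water-filling value, which is the information that Info-Greedy Sensing collects from a Gaussian signal with power $P$.

**Corollary 1** (GMM with estimated parameters). *Let $x\sim\sum_i\pi_i\mathcal N(\mu_i,\Sigma_i)$. Suppose we are given $\Delta$, mixture weights $\hat\pi_i>0$, and estimates with $\|\widehat\Sigma_i-\Sigma_i\|\le\Delta$ and $\|\hat\mu_i-\mu_i\|^2\le\Delta$. For $N,\delta$ as above, every $(N,P)$-policy has a simulator with error $\delta$ and expected power at most $CP$, built from these estimates, whose average number of measurements is at most*
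$$C\Big[1+\sum_i\pi_i\Big(\ln\frac1{\hat\pi_i}+\mathcal C(\Sigma_i,P)\Big)+\frac{\Delta P}{\sigma^2}\Big]\ln^{15}(N/\delta).$$

**Remark 3.** The components enter through an average. Suppose Info-Greedy Sensing spends power $P$ reducing $k$ eigenvalues of $\Sigma_i$ to a level $\chi$. Then $\mathcal C(\Sigma_i,P)\le\frac k2\ln(\|\Sigma_i\|/\chi)$ and $\Delta P/\sigma^2\le k\Delta/\chi$. Errors $\Delta$ as large as $\chi$ thus add at most $k$ to the bracket.

### C. Lower bounds

In this subsection, costs are averaged over the prior.

**Theorem 2** (Information is necessary for every policy). *Let $\rho$ be supported on $\{\|x\|\le R\}$, and put $\mathrm{snr}=PR^2/\sigma^2$. Suppose a simulator of an $(N,P)$-policy has error at most $1/(4\,\mathrm{snr}+1)$ and average power at most $\alpha P$. Then its average number of measurements is at least*
$$\frac{2(I_\rho-3)}{\ln(1+\alpha\,\mathrm{snr})}.$$

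When $\mathrm{snr}$ and $1/\delta$ are polynomial in $N$, and $\delta$ is this small, Theorems 1 and 2 determine the number of measurements needed at power $O(P)$ up to polylogarithmic terms. The next result shows that a bound polynomial in the information alone is impossible.

**Theorem 3** (Exponential gap for a one-sparse policy). *Let $d$ be a sufficiently large integer, let $M\ge e^d$ be an integer, and put $N=Md$ and $\sigma=1$. In dimension $2^N-1$ there are a GMM prior $\rho$ and a one-sparse $(N,N)$-policy with $I_\rho\le d/2$ that have the following property. Every simulator with error $1/10$ and average power at most $N\ln M$ takes on average at least*
$$c\min\{e^{cd},\ \ln\ln N\}$$
*measurements.*

## IV. Examples

### A. Sparse signals

Suppose every signal in a class is within distance $t$ of a finite set $\mathcal X_0$. Taking $\nu$ uniform on $\mathcal X_0$ gives
$$D(\mathsf P_x\|\mathsf P_\nu)\le\ln|\mathcal X_0|+Pt^2/(2\sigma^2). \tag{3}$$
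For $s$-sparse vectors of norm at most $R$, the choice $t=\sigma/\sqrt P$ makes this $O(s\ln(n(2+\mathrm{snr})))$. Any policy for these signals, including one that inspects entries one at a time, can therefore be run with $s$ times a polylogarithmic number of measurements at the same order of power. Signs and support structure are unrestricted.

### B. Subspaces plus noise

Let each $\Sigma_i$ be a positive semidefinite matrix of rank $s\ge1$ plus $\tau I_n$, with $\tau=s\sigma^2/P$. Then
$$\mathcal C(\Sigma_i,P)\le\frac s2\ln\big(1+P\|\Sigma_i\|/\sigma^2\big)+\frac s2,$$
so the bracket in Corollary 1 does not involve $n$. In contrast, the right side of (3) is $\Omega(n)$ for any set that covers half of this prior, at any radius. A ball of radius below $\sqrt{n\tau}/2$ has mass $e^{-\Omega(n)}$, and larger radii make the second term $\Omega(n)$.

## V. Conclusions and discussions

In Gaussian noise, the mutual information of an adaptive policy controls the number of measurements needed to run it, up to polylogarithmic factors and at a constant factor in expected power. One may thus design a policy for power and compress it afterwards.

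The simulator uses dense combinations of the original vectors, so it does not preserve a one-sparse hardware constraint. The exponent 15 is not optimized, and we do not claim that the algorithm is practical. The correct dependence on $N$ lies between Theorems 1 and 3 and remains open, as does the best constant in the power bound.

## Appendix A. Backgrounds

**Lemma 1** (Gaussian martingales). *Let $w_k$ be standard normal given the past. Let the scalars $h_k$ and vectors $a_k$ be predictable, with $\sum\|a_k\|^2\le\ell$. All sums run to a bounded stopping time. Put $X=\sum h_kw_k$ and $V=\sum h_k^2$. Then*

*(a) $\Pr(|X|\ge t,\ V\le v)\le2e^{-t^2/(2v)}$;*

*(b) $\mathbb EX^4\le C\,\mathbb EV^2$;*

*(c) $\Pr(\|\sum w_ka_k\|^2>4\ell(t+1))\le e^{-t}$.*

*Proof.* Realize the $w_k$ as Brownian increments. Then $X$ is the endpoint of a continuous martingale with quadratic variation $V$. Parts (a) and (b) are the exponential and Burkholder–Davis–Gundy inequalities [14].

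For (c) we use the method of mixtures [15]. Put $Y=\sum w_ka_k/\sqrt\ell$ and $B=\sum a_ka_k^\intercal/\ell$. The variable $\exp(G^\intercal Y-G^\intercal BG/2)$ has mean one. Its average over an independent $G$ is
$$\det(I_n+B)^{-1/2}\exp\big(\tfrac12Y^\intercal(I_n+B)^{-1}Y\big)\ge e^{-1/2+\|Y\|^2/4},$$
since $\operatorname{tr}B\le1$. Apply Markov's inequality. ∎

Fix a smooth function $\varphi$ with $0\le\varphi'\le1$ such that $\varphi(t)=t$ for $t\le1$ and $\varphi$ is constant for $t\ge2$. Put $\psi=\kappa e^\varphi$, where the absolute constant $\kappa\le e^{-2}/2$ is chosen after Lemma 7.

**Lemma 2** (A coin from one measurement). *For any $v$ and $s\ge0$, one probe of expected power at most $C\|Av\|^2$ yields a coin with probability exactly $\mathbb E\,\psi(\langle v,h\rangle+\sqrt sZ-s/2)$.*

*Proof.* The first four derivatives of $\psi$ are bounded in absolute value by $C\psi$. For a small absolute $b>0$, the function $f=(1-b^2\partial^2)^2\psi$ therefore satisfies $0\le f\le2\psi\le1$.

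Let $V$ be gamma distributed with shape 2 and scale $2b^2$, so that $\mathbb E[1/V]=1/(2b^2)$. The characteristic function of $\sqrt VZ$ is $(1+b^2t^2)^{-2}$, so it is a sum of two independent Laplace variables. Convolution with each inverts $1-b^2\partial^2$. Hence $\mathbb Ef(t+\sqrt VZ)=\psi(t)$.

Probe with noise variance $V+s$. On outcome $y$, succeed with probability $f(y-s/2)$. ∎

## Appendix B. Proofs

### A. The subroutines

Fix $x$ and keep the normalization of Section II. Put
$$\eta=\frac1{1000L},\qquad\theta=\frac\eta{4L}.$$
Constants below do not depend on $C_0$, which is chosen last. A quantity is *negligible* if it is at most $(NL)^Ce^{-L}$. We write $\approx$ for equality up to a negligible error, measured in total variation for measures. Costs are always expected costs.

Fix a stretch with budget $\ell$, and put
$$S=\sum_k\min\{1,h_k^2\},\qquad u=\mathbb E_{\mathsf P}S.$$
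We will use
$$\|Av\|^2\le\ell\|v\|^2,\qquad\mathbb E\|AG\|^2\le\ell,\qquad\mathbb E_{\mathsf Q}\|Az\|^2\le\ell. \tag{4}$$

A path or prefix is *light* if
$$\mathcal E\le\eta,\qquad|g|\le1/4,\qquad\|Az\|^2\le20L\ell.$$
On light prefixes, $1/2\le\Lambda\le2$. Under $\mathsf P$ we have $z=h+w$. By Lemma 1 and (4), a prefix ending at a stopping time has negligible probability of having $\mathcal E\le\eta$ without being light, under either $\mathsf P$ or $\mathsf Q$.

For a set $J$ of steps with misfit $\mathcal E_J$, the procedure Test$(J,t)$ makes $CL$ probes with $v=G/\sqrt t$, using fresh vectors $G$ supported on $J$. The outcomes are independent $\mathcal N(0,1+\mathcal E_J/t)$. The test *fires* if their mean square exceeds 3. The chi-squared Chernoff bounds give
$$\begin{aligned}\Pr(\text{fires})&\le e^{-L}&&\text{if }\mathcal E_J\le t,\\ \Pr(\text{silent})&\le e^{-L}\,t/\mathcal E_J&&\text{if }\mathcal E_J\ge4t.\end{aligned} \tag{5}$$
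We call these two events *errors*. The power of the test is at most $(CL/t)\sum_{k\in J}\|a_k\|^2$.

A path *passes the screen* if $\|Az\|^2\le80L\ell$ and Test$(\text{all},L)$ is silent. Let $p(\omega)$ be the probability of passing, and define
$$r(\omega)=1-p(\omega)\,\mathbb E\,e^{\varphi(\zeta)-\zeta},\qquad\zeta\sim\mathcal N(g+\theta/2,\ \mathcal E+\theta).$$
Then
$$0\le r\le1-p+\Pr(\zeta>1). \tag{6}$$
In particular, $r$ is negligible on light paths.

**Lemma 3** (Accept and Keep). *For every path or prefix:*

*(a) Accept succeeds with probability $\approx\kappa\Lambda(1-r)$. It uses at most $CL^2$ measurements and power $CL\ell$. If $\mathcal E\le1$, its power is at most $C(\ell+\|Az\|^2)$.*

*(b) Keep succeeds with probability $r$. It uses at most $CL$ measurements and power $CL^3\ell$.*

*Proof.* (a) Run the screen, and fail if the path does not pass. Otherwise let $j=\lceil CL^2\rceil$ and generate $G_1,\dots,G_j$ independently. For each, draw vectors $G$ until a coin of probability $\psi(\langle G,h\rangle/\sqrt j)$ succeeds, using Lemma 2 with $s=0$. By symmetry, an attempt succeeds with probability at least $\kappa/2$. This stage uses at most $Cj$ measurements and power $C\ell$.

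Put $z'=j^{-1/2}\sum_iG_i$, and return the coin of Lemma 2 with $v=z-z'$ and $s=\theta$.

Suppose $\mathcal E\le4L$. Relative to $\mathcal N(h/\sqrt j,I)$, the density of $G_i$ is proportional to $e^{\varphi(t)-t}$, where $t=\langle G_i,h\rangle/\sqrt j$. This factor is at most one, and equals one unless $t>1$. Under the reference law, $t\sim\mathcal N(\mathcal E/j,\mathcal E/j)$, so $t>1$ has probability at most $e^{-L}$. Thus the law of $z'$ is $\approx\mathcal N(h,I)$.

If $z'$ has exactly this law, the argument of $\psi$ in the final coin is
$$\xi\sim\mathcal N(g-\mathcal E-\theta/2,\ \mathcal E+\theta).$$
We have $\mathbb Ee^\xi=\Lambda$, and tilting the law of $\xi$ by $e^\xi$ gives the law of $\zeta$. Therefore
$$p\,\mathbb E\psi(\xi)=\kappa\Lambda(1-r).$$
If $\mathcal E>4L$, both this quantity and the actual success probability are at most $p\le e^{-L}$.

It remains to bound the power of the final coin. The density of $G_i$ relative to the standard Gaussian is at most $C$. Gaussian integration by parts and $0\le\psi'\le\psi$ give $\|\mathbb EG_i\|^2\le\mathcal E/j$. By (4),
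$$\mathbb E\|Az'\|^2\le\mathbb E\|AG_1\|^2+j\|A\,\mathbb EG_1\|^2\le C\ell(1+\mathcal E).$$
The power bounds follow, since $p\,\mathcal E\le4L$ by (5).

(b) Succeed if the path does not pass the screen. Otherwise probe with $v=z+G$ and noise variance $\theta$, and add $\theta/2$. This produces $\zeta$. Succeed with probability $1-e^{\varphi(\zeta)-\zeta}$. ∎

To define Scan, pad the path with null steps ($a_k=0$, $h_k=0$) to length $2^{\lceil\log_2N\rceil}$. Attach to each dyadic interval $J$ an independent *stop test*, Test$(J,\theta)$. If some stop test fires, let $T$ be the least right endpoint of such an interval. The *ideal scan* then reports a cut and returns the steps before $T$. Otherwise it returns the whole path.

Tests on intervals within $[1,t]$ depend on the path only through its first $t-1$ outcomes. The returned prefix $\gamma$ therefore ends at a randomized stopping time. Conditioning on the scan's output does not change the law of the continuation of $\gamma$, and (1) applies to that output.

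An output is *good* if $\gamma$ is light and, in case of a cut, $\gamma$ together with the next step of the stretch (if any) has misfit at least $\theta$.

**Lemma 4** (Scan). *Under $\mathsf P$ or $\mathsf Q$, the ideal output is good except with negligible probability. On every path, Scan agrees with the ideal scan except with negligible probability. It uses at most $CL^3$ measurements and power $CL^4\ell$.*

*Proof.* Attach also a *gate*, Test$(J,\theta/4)$, to each interval, and start at the root. To visit $J$, run its gate, and skip $J$ if the gate is silent. Otherwise visit its left and right halves, if any, and then run its stop test. Halt when a stop test fires. Stop tests are run in order of nondecreasing right endpoint.

Except with negligible probability, none of the $O(N)$ tests errs. Assume this. A skipped interval has misfit below $\theta$, so no stop test inside it would fire. Hence the two scans agree.

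The prefix $\gamma$ is covered by at most $L$ dyadic intervals with silent stop tests, so its misfit is at most $4L\theta=\eta$. It is therefore light except with negligible probability. A stop test that fires certifies misfit above $\theta$, which proves goodness.

A visited interval either contains $T$ or lies before it. At each level, at most $1+4\eta/\theta=1+16L$ visited gates fire. There are thus $O(L^2)$ tests, and the error event adds a negligible expected cost. Even running all tests takes power at most $L\cdot CL\ell/\theta\le CL^4\ell$. ∎

**Lemma 5** (Slow). *Slow outputs a path with law $\approx\mathsf P$. It uses at most $CL^5(1+u)$ measurements and power $CL^5\ell$.*

*Proof.* Work in phases $j=1,2,\dots$. Phase $j$ considers a short stretch whose budget is the smaller of $\ell/j$ and the unused part of $\ell$. It draws a draft, scans it, and runs Accept on the returned prefix, repeating until Accept succeeds. It appends that prefix. If the original stretch has not ended, it then performs one step directly.

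By Lemmas 3 and 4 and (6), one attempt accepts a scan output with measure $\approx\kappa$ times its ideal law under $\mathsf P$. A phase therefore takes $O(1)$ attempts and has the correct law up to a negligible error. There are at most $N$ phases, and they end at stopping times. Their concatenation has law $\approx\mathsf P$. The power is at most
$$\ell+CL^4\ell\sum_{j\le N}1/j\le CL^5\ell.$$

An uncut phase $j$, other than the last phase, advances the policy by more than $\ell/j$ in power. Suppose $t$ phases precede the last and $i$ of them are cut. Then $\sum_{j=i+1}^t1/j\le1$, so $t+1\le e(i+1)$. Each good cut phase contributes at least $\theta$ to $S$. The expected number of phases is thus at most $C(1+u/\theta)$, and each takes at most $CL^3$ measurements. ∎

To define Alarm, let $q$ be the least integer with $2^q\ge1/\theta$, and choose $t_0$ with $\Pr(|Z|>t_0)=1/4$. For $j=1,\dots,q$, probe with $v=2^{j/2}G$, using a fresh $G$. Stop silently as soon as an outcome has absolute value at most $t_0$. If all $q$ outcomes are larger, run Test$(\text{all},\theta/4)$ and sound if it fires. Let $B(\omega)$ be the probability of sounding, and put $\beta=\mathbb E_{\mathsf Q}B$.

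**Lemma 6** (Alarm). *Alarm uses at most $CL$ measurements and power $C\ell(1+L^3B)$. If $\mathcal E\ge\theta$, then $B\ge c\min\{1,\mathcal E^2\}$. Also $\beta\le CL^2u$, up to a negligible term.*

*Proof.* Probe $j$ passes with probability
$$f_j=\Pr\big(|Z|\sqrt{1+2^j\mathcal E}>t_0\big).$$
Let $j_0$ count the indices $j\le q$ with $2^j\mathcal E\le1/5$. For these, $0.25\le f_j\le0.3$. For the others, $1-f_j\le\min\{3/4,\,C(2^j\mathcal E)^{-1/2}\}$, so $\prod_{j>j_0}f_j\ge c$.

Put $F=\prod_{j\le q}f_j$. Then $F\ge c4^{-j_0}\ge c\min\{1,\mathcal E^2\}$. The first $j$ probes all pass with probability at most $0.3^j$ if $j\le j_0$, and at most $CF$ otherwise. The power is therefore at most $C\ell(1+L2^qF)$.

If $\mathcal E\ge\theta$, then $B\ge F/2$. If $\mathcal E<\theta$, then $j_0\ge q-4$, and $L2^qF\le CL(0.6)^q\le C$. This proves the first two claims.

If $\mathcal E\le\theta/4$, then $B\le e^{-L}$. Since $h$ is predictable, the longest prefix of misfit at most $\theta/4$ ends at a stopping time and determines whether $\mathcal E>\theta/4$. That prefix is light except with negligible probability. Up to a negligible term,
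$$\mathsf Q(\mathcal E>\theta/4)\le2\,\mathsf P(\mathcal E>\theta/4)\le8u/\theta.\qquad∎$$

The next lemma is the source of the constant overhead. It says that alarms on drafts are frequent enough to account for all the mass that Accept misses.

**Lemma 7** (Alarms dominate the missing mass). *For every good cut prefix $\gamma$,*
$$\mathbb E_{\mathsf P}[r\mid\gamma]\le C\bar B(\gamma),\qquad\text{where }\ \bar B(\gamma):=\mathbb E_{\mathsf Q}[B\mid\gamma]\ge c\theta^2.$$
*The constants do not depend on $\kappa$.*

*Proof.* Condition on $\gamma$ throughout, and put $V=\min\{1,\mathcal E\}\ge\theta$. Let $\gamma'$ be the longest prefix of misfit at most one. It extends $\gamma$, ends at a stopping time, and determines $V$.

Let $g'$ be the part of $g$ accumulated between $\gamma$ and $\gamma'$. Under $\mathsf P$, it is a martingale with variation at most $V$ plus a drift of at most $V$. Lemma 1(b) gives
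$$\mathbb E_{\mathsf P}\,g'^4\le C_1\mathbb E_{\mathsf P}V^2. \tag{7}$$

If $\mathcal E>1$, then $r\le1=V^2$. Otherwise
$$\zeta=g(\gamma)+\theta/2+g'+\sqrt{\mathcal E+\theta}\,Z,$$
and $g(\gamma)+\theta/2\le1/2$. Markov's inequality over $Z$ gives $\Pr(\zeta>1)\le C(g'^4+V^2)$. By (5) and Lemma 1(c), the probability of having $\mathcal E\le1$ and failing the screen is at most $2e^{-L}\le\theta^2$. Thus (6) and (7) yield
$$\mathbb E_{\mathsf P}\,r\le C\,\mathbb E_{\mathsf P}V^2.$$

On $\{g'\le t\}$, the conditional likelihood ratio up to $\gamma'$ is at most $e^t$. Therefore
$$\mathbb E_{\mathsf P}V^2\le e^t\,\mathbb E_{\mathsf Q}V^2+\mathsf P(g'>t)\le e^t\,\mathbb E_{\mathsf Q}V^2+C_1t^{-4}\,\mathbb E_{\mathsf P}V^2.$$
Take $t^4=2C_1$ and absorb the last term. Finally, $B\ge cV^2$ by Lemma 6. ∎

Since $\Lambda(\gamma)\le2$, we can now fix $\kappa$ so that every good cut prefix satisfies
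$$\kappa\Lambda(\gamma)\,\mathbb E_{\mathsf P}[r\mid\gamma]\le\bar B(\gamma)/8. \tag{8}$$

### B. The compression theorem

**Lemma 8** (One block). *Steps 2 and 3 of Algorithm 1 output a path with law $\approx\mathsf P$. They use at most $CL^2+CL^8u$ measurements and power $C\ell(1+L^{10}\beta)$.*

*Proof.* We first find the output measure of Repair. Fix a good cut prefix $\gamma$ and write $\bar B=\bar B(\gamma)$. Since $\bar B\ge c\theta^2$, the cap of $L^6$ rounds is reached with negligible probability, and we may ignore it.

One round produces a candidate with measure
$$\approx\kappa\Lambda(\gamma)\,r(\omega)\,\mathsf P(d\omega\mid\gamma).$$
By (8), its total mass $\lambda$ is at most $\bar B/4$. The number of rounds is independent of parts (b) and has mean $6L/\bar B$. Hence $\mathbb E[H/(6L)]=\lambda/\bar B$.

Split the rounds at the alarms. Then $H$ is a sum of $6L$ independent copies of a variable $H_1$ with
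$$\mathbb E\,2^{H_1}=\frac{\bar B(1+\lambda)}{1-(1-\bar B)(1+\lambda)}\le\frac53.$$
It follows that $\mathbb E(H-6L)^+\le(5/6)^{6L}\le e^{-L}$. Given $H\ge1$, the first candidate is independent of $H$. Steps 3–5 therefore output the measure
$$\approx\kappa\Lambda(\gamma)\,r(\omega)\,\mathsf P(d\omega\mid\gamma)/\bar B.$$

Given that the ideal scan of the initial draft cuts at $\gamma$, the alarm in Step 1 sounds with probability exactly $\bar B$. This cancels the denominator. Integrating over $\gamma$ and using (1), we obtain $\kappa r\mathsf P$ restricted to the event of a good cut. The complementary event contributes negligibly, because outputs are rarely not good and $r$ is negligible on good uncut paths. Thus Repair outputs $\approx\kappa r\mathsf P$.

The other branch outputs $\approx\kappa(1-r)\mathsf P$ by Lemma 3. A trial therefore outputs $\approx(\kappa/2)\mathsf P$. This proves the claim about the law. There are $O(1)$ trials in expectation, so by Wald's identity it suffices to bound the cost of one.

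*Power.* Lemma 6 gives $\mathsf Q(\mathcal E>1)\le C\beta$. By Lemma 3 and (4), the first branch costs at most $C\ell(1+L\beta)$. An initial alarm, including the one used for marking, costs at most $C\ell(1+L^3\beta)$. Repair continues with probability $\beta$. It then runs one scan and, for a good cut, at most $CL^5$ rounds in expectation, each of power at most $CL^5\ell$. Because of the cap, scan failures and outputs that are not good contribute negligibly to both costs.

*Measurements.* Accept and the initial alarms take at most $CL^2$ measurements, and Scan contributes $CL^3\beta$. After a good cut, every completion has $S\ge\theta$, so a round takes at most $CL^7\,\mathbb E_{\mathsf P}[S\mid\gamma]$ measurements. The rounds are entered with conditional probability $\bar B$, and their expected number is at most $6L/\bar B$. Since $\mathsf Q\le2\mathsf P$ on light prefixes, they contribute at most $CL^8u$. ∎

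*Proof of Theorem 1.* Each block, together with its direct step, advances the policy by at least one step. There are therefore $n_b\le N$ blocks. Given everything that precedes it, each has the correct law up to a negligible error. The total error is negligible, and so at most $\delta$ when $C_0$ is large.

Let $\ell_i,u_i,\beta_i$ belong to block $i$, and let $K$ be the final number of marks. Each block except the last, together with its direct step, uses more than $\ell_i$ of the original policy's unit power. Hence
$$\sum_i\ell_i\le2,\qquad n_b\le1+L^{11}(1+K).$$

Block $i$ is marked with conditional probability $\beta_i$, and the $j$th marked block has budget $L^{-11}/j$. So
$$\mathbb E\sum_i\ell_i\beta_i\le L^{-11}\sum_{j\le N}\frac1j\le L^{-10}.$$
By Lemma 8, the blocks use total power at most $C$. The direct steps use at most one.

Let $U=\mathbb E_x\sum_k\min\{1,h_k^2\}$, where the sum covers the whole transcript. Up to negligible terms, $\mathbb E\sum_iu_i\le U$, and Lemma 6 gives $\mathbb EK\le CL^2U$. The expected number of measurements is thus at most
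$$CL^2\,\mathbb En_b+CL^8(1+U)\le CL^{15}(1+U).$$

Finally, given the past, the event $\{y_k>m_k\}$ has probability $1/2$ under $\mathsf P_\nu$. Under $\mathsf P_x$ it has probability $\Phi(h_k)$, where $\Phi$ is the normal distribution function. By Pinsker's inequality, the conditional divergence at step $k$ is at least
$$2\big(\Phi(h_k)-\tfrac12\big)^2\ge\tfrac15\min\{1,h_k^2\}.$$
The chain rule gives $U\le5D(\mathsf P_x\|\mathsf P_\nu)$. Averaging over the policy's seed completes the proof. ∎

*Proof of Corollary 1.* Let $\rho_i=\mathcal N(\mu_i,\Sigma_i)$ and $\nu_i=\mathcal N(\hat\mu_i,\widehat\Sigma_i+\Delta I_n)$, and take $\nu=\sum_i\hat\pi_i\nu_i$. Since $\mathsf P_\nu\ge\hat\pi_i\mathsf P_{\nu_i}$,
$$\mathbb E_{x\sim\rho_i}D(\mathsf P_x\|\mathsf P_\nu)\le\ln(1/\hat\pi_i)+I_{\rho_i}+D(\mathsf P_{\rho_i}\|\mathsf P_{\nu_i}).$$
The Gaussian posterior update and the chain rule give
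$$I_{\rho_i}=\tfrac12\mathbb E\ln\det\Big(I_n+\sigma^{-2}\Sigma_i\sum_ka_ka_k^\intercal\Big)\le\mathcal C(\Sigma_i,P).$$
Moreover, $\nu_i$ is the law of $x+v$, where $x\sim\rho_i$ and $v$ is an independent Gaussian vector with $\mathbb Evv^\intercal\preceq3\Delta I_n$. By convexity,
$$D(\mathsf P_{\rho_i}\|\mathsf P_{\nu_i})\le\mathbb E\,D(\mathsf P_x\|\mathsf P_{x+v})=\frac1{2\sigma^2}\mathbb E\sum_k(a_k^\intercal v)^2\le\frac{3\Delta P}{2\sigma^2}.$$
Apply Theorem 1. ∎

### C. Lower bounds

*Proof of Theorem 2.* Let $\imath(x,Y)=\ln(d\mathsf P_x/d\mathsf P_\rho)(Y)$ and $T=4\,\mathrm{snr}$. For $x,x'$ in the support, $\sum_k(a_k^\intercal(x-x'))^2/\sigma^2\le T$ on every run. The exponential martingale then gives $\int(d\mathsf P_x)^2/d\mathsf P_{x'}\le e^T$. By convexity $\mathbb Ee^\imath\le e^T$, and hence $\mathbb E(\imath-T)^+\le1/e$.

Define
$$F=\min\Big\{T,\ \ln\frac{1+e^\imath}2\Big\}\in[-\ln2,\,T].$$
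Under the original policy, $\mathbb EF\ge I_\rho-\ln2-1/e$. Under the simulator, its mean is smaller by at most one. For every transcript $Y$, we have $\int e^{F(x,Y)}\rho(dx)\le1$. By the Donsker–Varadhan inequality, the simulator acquires at least $I_\rho-5/2$ nats.

A measurement $a$ yields at most $\frac12\ln(1+\|a\|^2R^2/\sigma^2)$ nats. Use $\ln(1+t)\le\ln(1+s)+t/(1+s)$ with $s=\alpha\,\mathrm{snr}$. With $K$ measurements on average, the simulator acquires at most $\frac K2\ln(1+\alpha\,\mathrm{snr})+\frac12$ nats. Comparing the two bounds proves the theorem. ∎

*Proof of Theorem 3.* Index the coordinates by the nodes of depths $0,\dots,N-1$ in a binary tree. The policy starts at the root, measures the current node with unit power, and moves left or right according to the sign of the outcome.

Divide the depths into $M$ consecutive bands of $d$ levels. The prior selects a uniform band, draws its coordinates independently from $\mathcal N(0,1)$, and sets all others to zero. Then $\mathbb Exx^\intercal=I_n/M$ and
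$$I_\rho\le\mathbb E\,D(\mathsf P_x\|\mathsf P_0)=d/2.$$

For a route through the tree with nodes $v_t$ and signs $s_t$, define its *score* as $d^{-1/2}\sum_ts_tx_{v_t}$. Under the policy, the $d$ nonzero terms are independent, with mean $1/\sqrt\pi>1/2$ and variance at most one. Call a route *successful* if its score is at least $\sqrt d/2$. For large $d$, the policy succeeds with probability at least $0.9$.

Suppose a simulator takes $K$ measurements on average. Stop it before it exceeds $k=\max\{1,\lceil10K\rceil\}$ measurements or power $10N\ln M$. By Markov's inequality, it still succeeds with probability at least $0.6$. We may assume $k\le\ln\ln M$, since otherwise the theorem holds.

*Step 1: the simulator has few likely outputs.* We realize its noise by dithered quantization, as in [16]. Add to its seed independent variables $R_i$, with the chi distribution with three degrees of freedom, and $U_i$, uniform on $[-\frac12,\frac12]$. Set
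$$J_i=\operatorname{round}\Big(\frac{a_i^\intercal x}{2R_i}+U_i\Big),\qquad y_i=2R_i(J_i-U_i).$$
Given $R_i$, $x$ and the past, the error $y_i-a_i^\intercal x$ is uniform on $[-R_i,R_i]$. After averaging over $R_i$ it is standard normal. Also $\mathbb ER_i^{-2}=1$.

Put $W=100kd\ln M$ and $n_0=1$, and define
$$t_i=\lceil\sqrt{Wn_{i-1}}\rceil,\qquad n_i=(2t_i+1)n_{i-1}.$$
Call a string $(J_1,\dots,J_i)$ *tame* if $|J_j|\le t_j$ for all $j\le i$. There are $n_i$ tame strings of length $i$.

A fixed tame string of length $i-1$ and the seed determine a next vector $a$, taken to be zero if the simulator has stopped. This vector is independent of $x$ and $R_i$, so $\mathbb E(a^\intercal x/R_i)^2\le10d\ln M$. The event $|J_i|>t_i$ requires $|a^\intercal x|\ge2R_it_i$. By Markov's inequality and a union bound over strings, tameness is first lost at step $i$ with probability at most $1/(40k)$.

Since $25Wn_i\le(25Wn_{i-1})^{3/2}$, we have
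$$\ln n_k\le1.5^k\ln(25W)=o(\ln M).$$
For each seed, the tame runs therefore output routes from a list of size at most $M/10$. Replace all other outputs by a member of the list. The success probability is still at least $1/2$.

*Step 2: finding a successful route is hard.* Fix the seed. The union of the listed routes has fewer than $M/10$ branching nodes. With probability at least $0.9$, the active band contains none of them. Fix such a band.

Within the band, any two listed routes either agree, including their signs, or have no node in common. Their distinct scores are thus $e_i^\intercal x$ for orthonormal vectors $e_i$, and $x$ is standard Gaussian on the band.

Reveal the noiseless values of all measurements. Restricting their vectors to the band and applying Gram–Schmidt gives predictable vectors $b_1,\dots,b_k$, each zero or of unit length and mutually orthogonal. The posterior mean of score $i$ is
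$$X_i=\sum_j(e_i^\intercal b_j)(b_j^\intercal x).$$
As in Lemma 1, it is the endpoint of a continuous martingale with variation $V_i=\sum_j(e_i^\intercal b_j)^2$. Bessel's inequality gives $V_i\le1$ and $\sum_iV_i\le k$.

By Doob's inequality, this martingale reaches 1 with probability at most $\mathbb EV_i$. From there it reaches $t=\sqrt d/4$ with probability at most $e^{-(t-1)^2/2}$. Hence
$$\Pr\big(\max_iX_i\ge t\big)\le k\,e^{-(t-1)^2/2}.$$
Given the measurements, the output score differs from its posterior mean by a centered Gaussian of variance at most one. Success requires a score of at least $2t$, so
$$\tfrac12\le\tfrac1{10}+k\,e^{-(t-1)^2/2}+e^{-t^2/2}.$$
For large $d$, this forces $k\ge ce^{cd}$, and hence $K\ge ce^{cd}$. ∎
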